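# A Short Proof of the A Priori Bound for Self-Configurable Submodular Bandit Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Xu and Tzoumas, the a priori suboptimality bound of the distributed bandit algorithm Anaconda. The known argument asks neighbor selection to attain a curvature-dependent ratio. We remove that step. Once a modular function is subtracted from the objective, the remainder pays for the curvature term through a count over pairs of agents, and the textbook greedy recursion suffices. The coefficients and the rate are unchanged. The statement needs two provisos: the curvature of the Value of Coordination is measured over all teammates, and comparison with neighborhoods chosen in hindsight uses a solver such as Exp3-IX, which the original paper permits. Counterexamples show that the bound can fail if either proviso is dropped.

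## I. Introduction

Teams of sensing agents that track targets or monitor an area must avoid collecting the same information twice. Two obstacles make this hard:

*(a) Bandwidth:* An agent can listen to only a few teammates per round.

*(b) Bandit feedback:* An agent learns the value of an action only by executing it.

Such tasks are modeled by

$$\max_{a_{i,t}\in\mathcal V_i}\ \sum_{t=1}^T f(\{a_{i,t}\}_{i\in\mathcal N}),\tag{1}$$

where $\mathcal N$ is the team, $\mathcal V_i$ is agent $i$'s action set, and $f$ is submodular.

The algorithm Anaconda [1], [2] approaches (1) by letting each agent learn both its action and its neighbors. Its main guarantee [1, Theorem 1] is a fraction $1-\kappa_f$ of the optimum, plus $\kappa_f(1-\kappa_f)\rho$ times the Value of Coordination (VoC) of the best neighborhoods, minus a vanishing error. Here $\kappa_f$ is the curvature of $f$, and $\rho$ is the Conforti–Cornuéjols greedy ratio [3] at the curvature of VoC.

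The proof in [1] combines a seven-step chain of estimates with the claim that neighbor selection attains the ratio $\rho$ [1, Lemma 3]. The key step of that claim is referred to [4]. The extension in [5] reuses the claim, and we know of no other proof. However, online greedy selection can draw the same neighbor twice, so it need not attain $\rho$.

**Contributions.** We prove the bound without any curvature analysis of greedy selection. The proof has the following properties.

*a) Simplicity:* It consists of three lemmas of a few lines each. Its only external input is the regret bound of a single bandit learner.

*b) Strength:* It yields the coefficients and rate of [1, Theorem 1]. It also yields a bound whose VoC coefficient is at least $(1-\kappa_f)(1-1/e)$ (Section IV).

*c) Scope:* The paper [1] does not name the ground set for the curvature of VoC, and it treats Exp3 and Exp3-IX as interchangeable. Both choices matter. Read with the curvature restricted to reachable agents, or with plain Exp3 against a hindsight benchmark, the statement is false (Section V). The counterexamples are separate from the proof.

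**Comparison with earlier techniques.** The decomposition of $f$ is due to Iyer, Jegelka, and Bilmes [6]. Summing individual regrets against an optimum is the smoothness argument for utility games [7], [8]. Lemma 2 is the classical greedy recursion [9] in its online form [10], [11]. Corah and Michael [12] bound redundancy by pairwise overlaps. The new step is to keep the remainder of the decomposition and charge the curvature term to it. The second counterexample adapts an exercise on the variance of Exp3 in [13, Chapter 11].

## II. Distributed Coordination and Network Co-Optimization

We recall the setting of [1] in the following notation:

- $\mathcal N=[n]\triangleq\{1,\dots,n\}$. The finite action sets $\mathcal V_i$ are disjoint, with union $\mathcal V$.
- $h(x\mid X)\triangleq h(X\cup\{x\})-h(X)$ for any set function $h$.
- $\mathcal A_t\triangleq\{a_{i,t}\}_{i\in\mathcal N}$, and $\mathcal A_t^J\triangleq\{a_{j,t}\}_{j\in J}$.
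- $\mathcal O=\{o_i\}_{i\in\mathcal N}$, with $o_i\in\mathcal V_i$, is a fixed optimal joint action.
- $\langle x_t\rangle\triangleq\mathbb E\big[\frac1T\sum_{t=1}^Tx_t\big]$ is the expected time average.

**Communication constraints.** Agent $i$ can hear the agents in $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$. A neighborhood is *feasible* if it is a subset of $\mathcal M_i$ of size at most $\alpha_i$. We take $\alpha_i=0$ if $\mathcal M_i=\emptyset$. The maxima of $\alpha_i$, $|\mathcal M_i|$, and $|\mathcal V_i|$ over $i$ are $\bar\alpha$, $\bar M$, and $\bar V$.

**Definition 1 (Objective).** The function $f:2^{\mathcal V}\to\mathbb R$ is non-decreasing and submodular, with $f(\emptyset)=0$. It is also *2nd-order submodular*: for disjoint $X,Y,Z\subseteq\mathcal V$ and $x\in\mathcal V$,

$$f(x\mid Z)-f(x\mid X\cup Z)\ \ge\ f(x\mid Y\cup Z)-f(x\mid X\cup Y\cup Z).$$

**Definition 2 (Curvature [3]).** The curvature of a normalized, non-decreasing submodular function $h$ is the least $c\in[0,1]$ such that $h(x\mid X)\ge(1-c)h(x)$ whenever $x\notin X$.

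We write $\kappa=\kappa_f$ for the curvature of $f$, and $B\triangleq\max_{x\in\mathcal V}f(x)$. The notation $\tilde O$ hides logarithms and the reward scale $B$.

**Problem 1.** In each round $t$, each agent $i$ picks an action $a_{i,t}$ and a feasible neighborhood $\mathcal N_{i,t}$. It can then evaluate $f$ on subsets of $\{a_{i,t}\}\cup\mathcal A_t^{\mathcal N_{i,t}}$. The team's goal is (1).

## III. The Anaconda Algorithm

Agent $i$ runs $1+\alpha_i$ bandit learners: one for its action and one for each neighbor slot.

### A. Adversarial Bandit Learners

A learner with $K$ arms starts with equal weights. In round $t$, it draws an arm $x_t$ from the distribution $p_t$ proportional to its weights, and observes the reward $r_t(x_t)\ge0$. Its losses are $\ell_t=1-r_t/B'$, where the *normalizer* $B'\le B$ is a fixed upper bound on its rewards. It multiplies the weight of $x_t$ by

$$\exp\Big(-\frac{\eta\,\ell_t(x_t)}{p_t(x_t)+\gamma}\Big),\qquad \eta=\sqrt{\frac{2\log K}{KT}}.$$

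The choice $\gamma=0$ is Exp3, as printed in [1]. The choice $\gamma=\eta/2$ is Exp3-IX, which is used in [2] and allowed in [1, Section III-A].

**Fact 1 (Regret).** Let $K\ge2$, and suppose the vector $r_t$ is independent of $x_t$ given the past. Put $\mathrm{Reg}(x)\triangleq\sum_t[r_t(x)-r_t(x_t)]$.

- Exp3 has $\mathbb E\,\mathrm{Reg}(x)\le B\sqrt{2KT\log K}$ for each fixed arm $x$ [14, Theorem 3.1].
- For each $\delta\in(0,1)$, Exp3-IX has, with probability at least $1-\delta$ [15, Theorem 1],
$$\max_x\mathrm{Reg}(x)\le B\Big[2\sqrt{2KT\log K}+\big(\sqrt{2KT/\log K}+1\big)\log(2/\delta)\Big].$$

Integrating the second bound over $\delta$, we see that both solvers satisfy

$$\langle r_t(x)-r_t(x_t)\rangle\le R(K)\triangleq8B\sqrt{K\log K/T}.\tag{2}$$

For Exp3, the arm $x$ must be non-random. For Exp3-IX, it may depend on the entire run. The case $K=1$ is trivial.

### B. Action Coordination

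The *action learner* (ActSel) of agent $i$ draws $a_{i,t}\in\mathcal V_i$. The reward of arm $x$ is $f(x\mid\mathcal A_t^{\mathcal N_{i,t}})$.

**Definition 3 (Value of Coordination [1]).** For $J\subseteq\mathcal N\setminus\{i\}$,

$$v_{i,t}(J)\triangleq f(a_{i,t})-f(a_{i,t}\mid\mathcal A_t^J).$$

By Definition 1, the marginal gain $v_{i,t}(j\mid J)=f(a_{i,t}\mid\mathcal A_t^J)-f(a_{i,t}\mid\mathcal A_t^{J\cup\{j\}})$ is nonnegative and non-increasing in $J$. Hence $v_{i,t}$ is normalized, non-decreasing, and submodular.

### C. Neighbor Selection

For $k\in[\alpha_i]$, the $k$-th *neighbor learner* (NeiSel) of agent $i$ draws $j_t^k\in\mathcal M_i$. Let $J_t^k\triangleq\{j_t^1,\dots,j_t^k\}$ and $J_t^0\triangleq\emptyset$. The reward of arm $j$ is $v_{i,t}(j\mid J_t^{k-1})$, and $\mathcal N_{i,t}=J_t^{\alpha_i}$.

All draws in a round are independent given the past, and no learner's reward vector involves its own current draw. Therefore (2) applies to every learner.

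## IV. Suboptimality Guarantees

We state three lemmas and then the a priori bound. The proofs are in Appendix A. We need the following quantities:

- $g(X)\triangleq f(X)-(1-\kappa)\sum_{x\in X}f(x)$ is the *remainder* of $f$. It is normalized and submodular, and it is non-decreasing by Definition 2.
- $\kappa_I$ is the largest curvature of $v_{i,t}$ over all $i$ and $t$, **on the ground set $\mathcal N\setminus\{i\}$**.
- $\rho(c,\alpha)\triangleq c^{-1}[1-(1-c/\alpha)^\alpha]=\frac1\alpha\sum_{k=0}^{\alpha-1}(1-c/\alpha)^k$, with $\rho(0,\alpha)=1$.
- $W_t\triangleq\sum_iv_{i,t}(\mathcal N_{i,t})$, and $W_t^\star\triangleq\sum_iv_{i,t}(\mathcal N_i^\star)$ for feasible benchmark neighborhoods $\mathcal N_i^\star$.

The benchmark is *admissible* if **the neighbor learners use Exp3-IX, or the sets $\mathcal N_i^\star$ are non-random**. In the first case, $\mathcal N_i^\star$ may be the hindsight maximizer of $\sum_tv_{i,t}$, as in [1]. If $\bar\alpha=0$, all terms containing $W_t^\star$ are read as zero.

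**Lemma 1 (Action Coordination).**
$$\langle f(\mathcal A_t)\rangle\ge(1-\kappa)\big[f(\mathcal O)+\langle W_t\rangle\big]+\kappa\langle g(\mathcal A_t)\rangle-nR(\bar V).$$

**Lemma 2 (Neighbor Selection).** For an admissible benchmark,
$$\langle W_t\rangle\ge\rho(1,\bar\alpha)\langle W_t^\star\rangle-n\bar\alpha R(\bar M).$$

**Lemma 3 (Pairwise Overlaps).** In every round, $g(\mathcal A_t)\ge\frac12(1-\kappa_I)W_t^\star$.

**Theorem 1 (A Priori Approximation Performance).** For an admissible benchmark, Anaconda satisfies

$$\langle f(\mathcal A_t)\rangle\ge(1-\kappa)f(\mathcal O)+\kappa(1-\kappa)\big\langle\rho(\kappa_I,\bar\alpha)W_t^\star\big\rangle-\mathrm{Err},\tag{3}$$

and also

$$\langle f(\mathcal A_t)\rangle\ge(1-\kappa)f(\mathcal O)+(1-\kappa)\rho(1,\bar\alpha)\langle W_t^\star\rangle-\mathrm{Err},\tag{4}$$

where

$$\mathrm{Err}\triangleq nR(\bar V)+n\bar\alpha R(\bar M)=\tilde O\Big(n\sqrt{(\bar\alpha^2\bar M+\bar V)/T}\Big).$$

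Inequality (3) is the bound of [1, Theorem 1]. We keep $\rho$ inside the expectation because $\kappa_I$ depends on the run. Since $\rho$ is non-increasing in its first argument, it can be taken outside with any deterministic upper bound on $\kappa_I$.

The two special cases noted in [1] also follow, each with error $nR(\bar V)$. The ratio is $1-\kappa$ when $\mathcal N_{i,t}\equiv\emptyset$, and $1/(1+\kappa)$ when $\mathcal N_{i,t}\equiv\mathcal N\setminus\{i\}$.

## V. Necessity of the Two Provisos

One could instead measure $\kappa_I$ on the smaller ground sets $\mathcal M_i$. This changes nothing when $\mathcal M_i=\mathcal N\setminus\{i\}$ for all $i$. By (4), the bound (3) also survives whenever $\kappa\le\rho(1,\bar\alpha)$, and so whenever $\kappa\le1-1/e$ or $\bar\alpha=1$. In general, it fails.

**Proposition 1 (Ground Set).** There is an area-coverage instance in which every $v_{i,t}$ has curvature $0$ on $\mathcal M_i$, yet (3) with $\kappa_I=0$ fails by a fixed positive margin for all large $T$. The benchmark is both non-random and optimal in hindsight. This holds for either solver and any normalizers.

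Admissibility cannot be dropped either, even when $\bar\alpha=1$, where $\rho=1$ on any ground set.

**Proposition 2 (Solver).** Let all learners use Exp3. Let action learners normalize by $\max_{x\in\mathcal V_i}f(x)$, and neighbor learners by their largest possible reward. There is a constant $c>0$ such that, for all large $T$, some area-coverage instance with $\bar\alpha=1$, $\bar M=2$, $\bar V=\lceil T^{2/3}\rceil$, and $B\le3$ has

$$\langle f(\mathcal A_t)\rangle\le(1-\kappa)f(\mathcal O)+\kappa(1-\kappa)\langle W_t^\star\rangle-cn$$

for the hindsight-optimal benchmark.

The error allowed by (3) in this instance is only $\tilde O(nT^{-1/6})$. Both propositions are proved in Appendix B.

## VI. Conclusion

The a priori bound of Anaconda follows from one submodularity estimate, the plain greedy recursion, and a count of pairwise overlaps. The gain from low VoC curvature comes from the remainder of the objective and requires nothing extra from neighbor selection.

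**Future work.** It remains to find a neighbor-selection rule of comparable cost that achieves (3) with the curvature measured on $\mathcal M_i$.

## Appendix A. Suboptimality Guarantees of Anaconda

**Proof of Lemma 1.** Since $g$ is non-decreasing and submodular,

$$g(\mathcal O)\le g(\mathcal O\cup\mathcal A_t)\le g(\mathcal A_t)+\sum_ig(o_i\mid\mathcal A_t^{\mathcal N_{i,t}}).$$

Add $(1-\kappa)\sum_if(o_i)$ to both ends. As $o_i\notin\mathcal A_t^{\mathcal N_{i,t}}$, we get $f(\mathcal O)\le g(\mathcal A_t)+\sum_if(o_i\mid\mathcal A_t^{\mathcal N_{i,t}})$. Average, and apply (2) to each action learner with the fixed arm $o_i$:

$$f(\mathcal O)\le\Big\langle g(\mathcal A_t)+\sum_if(a_{i,t}\mid\mathcal A_t^{\mathcal N_{i,t}})\Big\rangle+nR(\bar V).\tag{5}$$

The sum in (5) equals $\sum_if(a_{i,t})-W_t$. Multiply (5) by $1-\kappa$ and substitute $(1-\kappa)\sum_if(a_{i,t})=f(\mathcal A_t)-g(\mathcal A_t)$ to obtain the lemma. ∎

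**Proof of Lemma 2.** Fix $i$ with $\alpha_i\ge1$, and put $D_k\triangleq\langle v_{i,t}(\mathcal N_i^\star)-v_{i,t}(J_t^k)\rangle$. Choose $j_1^\star,\dots,j_{\alpha_i}^\star\in\mathcal M_i$ covering $\mathcal N_i^\star$, with repetitions allowed. Monotonicity and submodularity, followed by (2) for the $k$-th neighbor learner, give

$$D_{k-1}\le\sum_{l=1}^{\alpha_i}\big\langle v_{i,t}(j_l^\star\mid J_t^{k-1})\big\rangle\le\alpha_i\big[D_{k-1}-D_k+R(\bar M)\big].$$

Thus $D_k\le(1-1/\alpha_i)D_{k-1}+R(\bar M)$. Since $D_0\ge0$ and $(1-1/\alpha)^\alpha$ increases with $\alpha$,

$$D_{\alpha_i}\le(1-1/\bar\alpha)^{\bar\alpha}D_0+\bar\alpha R(\bar M).$$

Summing over $i$ proves the lemma. ∎

**Proof of Lemma 3.** We omit the index $t$. The curvature of $f$, and then that of $v_i$, give

$$\begin{aligned}g(a_i\mid\mathcal A^{[i-1]})&\ge f(a_i\mid\mathcal A^{[i-1]})-f(a_i\mid\mathcal A^{\mathcal N\setminus\{i\}})\\&=v_i(\mathcal N\setminus\{i\})-v_i([i-1])\ \ge\ (1-\kappa_I)\sum_{j>i}v_i(j).\end{aligned}$$

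The left sides sum to $g(\mathcal A)$. The overlap $v_i(j)=f(a_i)+f(a_j)-f(\{a_i,a_j\})$ is nonnegative and symmetric in $i$ and $j$. Hence, by subadditivity of $v_i$,

$$\sum_i\sum_{j>i}v_i(j)=\tfrac12\sum_i\sum_{j\ne i}v_i(j)\ge\tfrac12W^\star.\qquad∎$$

**Proof of Theorem 1.** Lemmas 1 and 2 give

$$\langle f(\mathcal A_t)\rangle\ge(1-\kappa)f(\mathcal O)+\big\langle(1-\kappa)\rho(1,\bar\alpha)W_t^\star+\kappa g(\mathcal A_t)\big\rangle-\mathrm{Err}.$$

Dropping $g\ge0$ proves (4). The sum defining $\rho$ shows that $|\partial\rho/\partial c|\le\alpha^{-2}\sum_{k<\alpha}k\le\frac12$ on $[0,1]$. With Lemma 3, this yields

$$\begin{aligned}(1-\kappa)\rho(1,\bar\alpha)W_t^\star+\kappa g(\mathcal A_t)&\ge\kappa(1-\kappa)\big[\rho(1,\bar\alpha)+\tfrac12(1-\kappa_I)\big]W_t^\star\\&\ge\kappa(1-\kappa)\rho(\kappa_I,\bar\alpha)W_t^\star,\end{aligned}$$

which proves (3). ∎

For the special cases, Lemma 1 gives the ratio $1-\kappa$ directly. If $\mathcal N_{i,t}\equiv\mathcal N\setminus\{i\}$, submodularity bounds the sum in (5) by $f(\mathcal A_t)$, and subadditivity gives $g\le\kappa f$. The ratio $1/(1+\kappa)$ follows.

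## Appendix B. Counterexamples

In both examples, each action covers a region and $f$ is the area of the union. Such a function satisfies Definition 1. An area is *private* if only one action covers it, so $1-\kappa$ is the least private fraction of any action's area.

The agents are *hubs* and *cameras*. A hub has one action and hears nobody. For each camera, $\mathcal M_i$ is the set of hubs.

**Lemma 4 (One Update).** Let a learner with $\eta\le\frac12$ update $p$ to $p'$ under a fixed loss vector $\ell$. For every arm $j$:

- (a) $|p_j'-p_j|\le2\eta$.
- (b) If all other arms have loss $c$, and $\ell_j\ge c-d$ with $d\ge0$, then $\mathbb Ep_j'\le(1+2\eta d)p_j+2\eta^2$.
- (c) $\mathbb E\log(p_j/p_j')\le\eta(\ell_j-\sum_kp_k\ell_k)+K\eta^2$.

*Proof.* Let $x$ be the drawn arm. Put $\hat\ell_j=\mathbf 1[x=j]\,\ell_j/(p_j+\gamma)$ and $u_j=p_je^{-\eta\hat\ell_j}$. Then $p_j'=u_j/U$, where $U=\sum_ku_k\in[1-\eta\ell_x,1]$ and $u_j\in[p_j-\eta,p_j]$. This gives (a).

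From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\gamma\le\eta/2$, we have

$$\mathbb Eu_j\le p_j(1-\eta\ell_j)+\eta^2.\tag{6}$$

For (b), $p_j'$ is non-increasing in $\ell_j$, so we may assume $\ell_j\le c$. Then $U\ge1-\eta c\ge\frac12$, and (6) gives the claim. For (c), use $\log(p_j/p_j')\le\eta\hat\ell_j+U-1$ and sum (6) over the arms. ∎

**Proof of Proposition 1.** Fix a large $m$ and let $\epsilon=m^{-2}$. There are $m$ hubs and disjoint unit regions $P_1,\dots,P_m$. Hub $j$ covers $P_j$ and a private area $\epsilon$. There are $m^4$ cameras, each with $\alpha_i=m-1$ and two actions:

- $x_i$ covers every $P_j$ and a private area $\epsilon m$.
- $y_i$ covers a fixed quarter of every $P_j$ and a private area $5/4$.

Then $\kappa=1/(1+\epsilon)$. For $J\subseteq\mathcal M_i$, the value $v_{i,t}(J)$ is $|J|$ or $|J|/4$, according to the action. It is modular, and any $m-1$ hubs form an optimal neighborhood.

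*Repeated draws.* Fix a camera, and let $q_t$ be the distribution of its first neighbor learner, for which $\eta^2T=2\log m/m$. In each round, all arms of this learner have equal loss. By Lemma 4(a) and (b), $q_t(j)$ is at most $(1+4\log m)/m$ plus a mean-zero martingale with increments bounded by $4\eta$. Azuma's inequality gives, uniformly in $t\le T$ and in large $T$,

$$\Pr\big[\max_jq_t(j)>\tfrac18\big]\le\delta,\qquad\delta=m\,e^{-\Omega(m/\log m)}.$$

The $m-1$ draws are distinct only if the last $m-2$ are distinct and the first is one of the two remaining hubs. So when $\max_jq_t(j)\le\frac18$, a repetition has conditional probability at least $\frac34$. This estimate does not depend on the number of cameras. With a single camera, it already contradicts [1, Lemma 3] on either ground set.

*The actions played.* The reward of $x_i$ minus that of $y_i$ is

$$\tfrac34(m-|\mathcal N_{i,t}|)+\epsilon m-\tfrac54\ \ge\ -\tfrac12.$$

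Given the past, this difference is independent of $a_{i,t}$. When $\max_jq_t(j)\le\frac18$, its conditional mean is at least $\frac34\cdot\frac74-\frac54=\frac1{16}$.

Put $\phi=\langle\mathbf 1[a_{i,t}=y_i]\rangle$. Applying (2) with the arm $x_i$ gives $(\phi-\delta)/16-\delta/2\le R(2)$. Hence $\phi\le m^{-4}$ once $m$, and then $T$, is large.

*The comparison.* Adding shared and private areas,

$$\langle f(\mathcal A_t)\rangle\le2m+m^4\big(\epsilon m+\tfrac54\phi\big)=m^3+O(m).$$

On the other hand, $f(\mathcal O)\ge\frac54m^4$ and $\langle W_t^\star\rangle\ge m^4(m-1)(1-\phi)$, so

$$(1-\kappa)f(\mathcal O)+\kappa(1-\kappa)\langle W_t^\star\rangle\ge m^3+\tfrac14m^2-O(m).$$

Since $\mathrm{Err}\to0$ as $T\to\infty$, the bound fails. ∎

**Proof of Proposition 2.** Let $K=\lceil T^{2/3}\rceil$ and $\epsilon=10^{-7}$. Let $\eta$ and $\eta'$ be the learning rates for $K$ arms and two arms. Put

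$$\Delta=\frac{300\log K}{\eta T}=o(1),\qquad L=\log(30T),\qquad\tau=\frac T{3000}.$$

Take disjoint regions $P,Q,S$ of areas $1$, $1-2\epsilon$, and $(1-\epsilon)(1+\Delta)\le1$. Hub 1 covers $P$. Hub 2 covers $S$ and a part of $P$ of area $1-\lambda$, where $\lambda\in[\frac13,1]$ is chosen below. Each hub also has a private area $1$. There are $K$ cameras, each with $\alpha_i=1$ and $K$ actions:

- $K-2$ actions cover $P\cup Q$ and a private area $2\epsilon$.
- One action, $y$, covers $P$ and a private area $1$.
- One action, $b$, covers $S$ and a private area $\epsilon(1+\Delta)$.

Then $\kappa=1-\epsilon$ and $f(\mathcal O)\ge K$. Fix a camera, and call its actions other than $b$ *plain*. The rewards of its action learner and its neighbor learner are, in that order:

| | hub 1 | hub 2 |
|---|---|---|
| plain | $1,\quad 1$ | $1+\lambda,\quad 1-\lambda$ |
| $b$ | $1+\Delta,\quad 0$ | $\epsilon(1+\Delta),\quad (1-\epsilon)(1+\Delta)$ |

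The normalizers are $2$ and $1$. Let $p_t$ and $q_t$ be the two learners' distributions, and put $\Phi_t=-\log p_t(b)$ and $z_t=\log(q_t(1)/q_t(2))$. We show that, with constant probability, the camera abandons hub 2 and then plays $b$, for which hub 2 is the better neighbor.

*Step 1: Choice of $\lambda$.* While only plain actions are played, $z_t$ moves only when hub 2 is drawn. It follows the sequence

$$\zeta_0=0,\qquad\zeta_{k+1}=\zeta_k+\eta'\lambda(1+e^{\zeta_k}).$$

Regard $\zeta_k$ as a continuous function of $\lambda$, and let $s$ be the first index with $\zeta_s(1)\ge L$. For large $T$, we have $s\ge2$ and $\zeta_2(\frac13)\le\zeta_1(1)$. Monotonicity of the recursion then gives $\zeta_s(\frac13)\le\zeta_{s-1}(1)<L$. So we can choose $\lambda$ with $\zeta_s=L$.

The expected time until $z_t$ reaches $L$ or $b$ is played is at most

$$\sum_{k<s}(1+e^{\zeta_k})=\frac L{\eta'\lambda}=\tilde O(\sqrt T).$$

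The same quantity bounds $s$.

*Step 2: Control of $b$.* Lemma 4(b), with $d=\Delta/2$, gives for $t\le\tau$

$$\mathbb Ep_t(b)\le(1/K+2\eta^2T)\,e^{\eta\Delta\tau}=\tilde O(K^{-0.9})=\tilde O(T^{-0.6}).\tag{7}$$

Conditionally on the past and the current neighbor draw, Lemma 4(c) gives

$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\frac{2\log K}T+2\eta\,\mathbf 1[\text{hub 2 is drawn}]-\frac{150\log K}T\big(1-p_t(b)\big).\tag{8}$$

*Step 3: Ready rounds.* Call a round $t\in(T^{0.55},\tau]$ *ready* if $z_t\in[L-1,L]$, $\Phi_t\le10\log K$, and the action is plain. We claim that each such round is ready with probability at least $\frac12$.

By Step 1, (7), and Markov's inequality, the following hold together with probability $1-o(1)$:

- $z$ reaches $L$ by round $T^{0.55}$, before $b$ is ever played.
- $b$ is played at most $1/(2\eta')$ times up to round $\tau$.
- The action in round $t$ is plain.

While $z\ge0$, it falls only when $b$ is played, and then by at most $2\eta'$. So on this event, $z$ stays in $[L-1,L]$ from the $s$-th draw of hub 2 until the next one. The probability of drawing hub 2 with $z\ge L-1$ by round $\tau$ is at most $\tau e^{1-L}<0.01$.

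Outside these exceptions, $\Phi_t$ agrees with the process stopped after the $(s+1)$-th draw of hub 2. By (8), the stopped process has mean at most $3\log K+2\eta(s+1)=3\log K+o(1)$. It therefore exceeds $10\log K$ at time $t$ with probability at most $0.3+o(1)$. The claim follows.

*Step 4: The trap.* Say the camera is *trapped* at $t$ if round $t$ is ready and hub 2 is drawn. Given readiness, this has probability at least $1/(1+e^L)\ge1/(31T)$.

A trap raises $z$ by at least $\eta'\lambda e^{L-1}>3\eta'T$. Hence $z>\eta'T>L$ in all later rounds, and at most one trap occurs. The probability of a trap is thus at least

$$\frac{\tau-T^{0.55}-1}{62T}\ge10\epsilon.$$

Condition on a history ending in a trap at $t$. Then $\Phi_{t+1}\le\Phi_t\le10\log K$, since the action was plain. The expected number of later draws of hub 2 is at most $Te^{-\eta'T}=o(1)$. Sum (8) over the later rounds and use $\Phi_{T+1}\ge0$. The expected number of later plain actions is then at most $(12+o(1))T/150$. Including the first $\tau$ rounds, the expected fraction of plain actions is below $\frac1{10}$.

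*Step 5: The comparison.* For the hindsight-optimal neighborhood, put $w=\langle v_{i,t}(\mathcal N_i^\star)\rangle\le1$. Then

$$\mu\triangleq\langle f(a_{i,t})\rangle-w=\mathbb E\min_{j\in\{1,2\}}\frac1T\sum_tf(a_{i,t}\mid\mathcal A_t^{\{j\}}).$$

The choice $j=1$ always gives at most $1+\Delta$. Given a trap, the choice $j=2$ gives at most $\frac2{10}+2\epsilon<\frac12$ in expectation. Hence $\mu\le1+\Delta-5\epsilon\le1-4\epsilon$ for large $T$.

The hubs and the shared regions cover an area of at most $5$. By symmetry among the plain actions, at most $K/(K-1)\le2$ cameras play $y$ in expectation. Every other camera action has private fraction $\epsilon$. Therefore

$$\langle f(\mathcal A_t)\rangle\le7+K\epsilon(\mu+w)\le7+K\epsilon(1+w-4\epsilon),$$

whereas

$$(1-\kappa)f(\mathcal O)+\kappa(1-\kappa)\langle W_t^\star\rangle\ge K\epsilon(1+w-\epsilon).$$

Since $n=K+2$, the gap is at least $3K\epsilon^2-7\ge\epsilon^2n$ for large $T$. ∎
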